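\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fb}{\mathrm{fb}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Value of Interaction in the Privacy-Utility Tradeoff for Testing Against Independence over a Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An untrusted transmitter collects privatized replies from many respondents and describes them over a noisy channel to a detector, which tests against independence. The optimal type-II error exponent under a mutual information leakage constraint is known when every respondent applies one fixed mechanism once. We study what is gained by asking again, for finite alphabets and vanishing type-I error probability. First, we give the exact exponent for adaptive protocols with one reply per respondent, and for $r$-round protocols in which the respondents receive feedback of the channel outputs. Second, for every strictly positive source distribution, each additional feedback round strictly increases the exponent, unless the exponent already equals that of a trusted transmitter. Third, for strictly positive symmetric binary sources, we find the exact leading term of the loss relative to a trusted transmitter, over all interactive local protocols with $r$ replies per respondent, when the channel carries $\log 2-\delta$ nats per sample and $\delta\to0$. The loss is of order $\delta/\log(1/\delta)$ with one reply and of order $\delta^2$ with two or more. Its constant decreases strictly with $r$ and is determined by the optimal $r$-level quantizer of the exponential distribution.
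\end{abstract}

\begin{IEEEkeywords}
Distributed hypothesis testing, information leakage, local privacy, interaction, feedback, directed information
\end{IEEEkeywords}

\section{Introduction}

The Chernoff-Stein lemma gives the best type-II error exponent for a detector that sees all the data. Ahlswede and Csisz\'ar~\cite{ac} asked what remains when the detector sees $V^k$ but receives only a rate-$R$ description of $U^k$. For testing $P_{UV}$ against $P_UP_V$, the exponent is
\begin{equation}
\theta(R):=\max\{I(V;W):\ V-U-W,\ I(U;W)\le R\}.
\end{equation}
Sreekumar and G\"und\"uz~\cite{sg} showed that $\tau$ uses per sample of a channel of capacity $C$ give the exponent $\theta(\tau C)$.

Mutual information privacy constraints in hypothesis testing were studied by Liao \emph{et al.}~\cite{liao}. Gilani \emph{et al.}~\cite{gilani} combined them with a noiseless link, and Zhou and Cao~\cite{zc} with a noisy channel. In the latter two works the transmitter sees each $U_i$ only through a fixed memoryless mechanism that leaks at most $L$ nats. For every type-I level in $(0,1)$, the exponent is $f(L,\tau C)$, where
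\begin{equation}
f(L,R):=\sup\{I(V;W):\ V-U-Z-W,\ I(U;Z)\le L,\ I(Z;W)\le R\}.\label{eq:f}
\end{equation}
(Those works fix the alphabet of $Z$; here we optimize over it.) A trusted transmitter, which sees $U^k$ and is charged only for what it releases, attains $\theta(\min\{L,\tau C\})$. An untrusted one does worse in general, because it spends part of its rate describing the noise added by the mechanism.

Zhou and Cao motivate memoryless mechanisms by respondents who randomize their replies to queries. This motivation requires each respondent to privatize its own sample. It does not require that everyone be asked the same question, or be asked only once. How much of the loss comes from locality, and how much from asking once? We prove three results, all for finite alphabets and vanishing type-I error probability.
\begin{enumerate}
\item With one reply per respondent, the best adaptive protocol attains exactly the concave envelope of $f$. With $r$ rounds of replies and feedback of the channel outputs, the exponent has a single-letter form whose rate constraint is a directed information (Theorem~\ref{th:exact}).
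\item For every strictly positive $P_{UV}$ and every $r$, the $(r+1)$-round feedback exponent is strictly larger than the $r$-round one, unless the latter already equals $\theta(\min\{L,\tau C\})$ (Theorem~\ref{th:strict}). For these sources, whenever one-reply protocols fall short of a trusted transmitter, two replies beat all of them.
\item For strictly positive symmetric binary sources, including the source in the example of~\cite{zc}, the loss vanishes at $\tau C=\log2$. Just below this rate we find its exact leading term over \emph{all} interactive local protocols, for each number of replies $r=1,2,\ldots,\infty$ (Theorem~\ref{th:critical}). A second reply changes the order of the loss, and every further reply improves the constant.
\end{enumerate}

Protocols with one adaptive reply and with repeated replies are known in local differential privacy as sequentially and fully interactive~\cite{djw,jmnr}. Joseph \emph{et al.}~\cite{jmnr} separated the two models by a pointer-jumping problem. They also showed that interaction does not improve the order of the sample complexity of simple hypothesis testing. Gains from sequential interaction in composite testing appear in~\cite{bb,acl}. These works do not compress the replies jointly, and joint compression is the source of the gain found here. Moraffah and Sankar~\cite{ms} studied interaction between two agents under mutual information privacy. In two-party problems, Kaspi~\cite{kaspi} gave a round-by-round single-letter formula, Ma and Ishwar~\cite{mi} analyzed the benefit of extra rounds through concave envelopes, and Braverman \emph{et al.}~\cite{bgpw} showed that no finite number of rounds attains the information complexity of AND. We borrow the first two viewpoints, and Theorem~\ref{th:strict} is a result of the third kind.

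Section~\ref{sec:pf} formulates the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:p1}--\ref{sec:p3} prove them, and Section~\ref{sec:conc} concludes. Three supporting lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:pf}

\subsection*{Notation}
Logarithms are natural and $h$ is the binary entropy function. Random variables take finitely many values unless stated otherwise. We set $\sgn 0=1$, and in asymptotic statements $x\sim y$ means $x/y\to1$. For a differentiable function $g$, let $D_g(x,y):=g(x)-g(y)-g'(y)(x-y)$.

\subsection{Problem Setting}
Respondent $i\in\{1,\ldots,k\}$ holds $U_i$, and the detector holds $V^k$. The pairs $(U_i,V_i)$ are i.i.d.\ with law $P_{UV}$ under $\mathrm H_1$ and $P_UP_V$ under $\mathrm H_2$. The marginals have full support, and information quantities are evaluated under $\mathrm H_1$. The transmitter has $n\le\tau k$ uses of a discrete memoryless channel $P_{Y|X}$ of capacity $C>0$. A random seed $T$, independent of the data, is known to everyone. The detector decides from $(Y^n,T,V^k)$.

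\begin{definition}\label{def:local}
A \emph{local protocol with $r$ replies} has a finite number $N$ of steps. Let $\Pi_t:=(T,A_1,\ldots,A_t)$. At step $t$ the transmitter selects a respondent $i_t$ as a function of $\Pi_{t-1}$. That respondent returns a reply $A_t$, drawn from a kernel that depends only on $(U_{i_t},\Pi_{t-1})$. No respondent is selected more than $r$ times. The channel input $X^n$ is a function of the transcript $\Pi:=\Pi_N$.
\end{definition}

For $r=\infty$ this is the fully interactive local model. The detector sees neither the queries nor the replies. In our second model, the respondents adapt only to what has crossed the channel.

\begin{definition}
In a \emph{feedback protocol with $r$ rounds}, the channel uses are divided into $r$ consecutive blocks. Before block $t$, each respondent $i$ sends the transmitter a reply $Z_{i,t}$. Its kernel depends only on $U_i$, $T$, the earlier replies of respondent $i$, and the outputs of the earlier blocks. Each channel input is a function of $T$, the replies so far and the past outputs. The transcript $\Pi$ consists of $T$, all replies and $Y^n$. For $r=\infty$, any finite number of blocks is allowed.
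\end{definition}

\subsection{Definition of the Privacy-Utility Tradeoff}
Let $\beta_1$ and $\beta_2$ be the error probabilities under $\mathrm H_1$ and $\mathrm H_2$. For $L,\tau>0$, an exponent $E$ is achievable if a sequence of protocols satisfies
\begin{equation}
I(U^k;\Pi)\le kL,\qquad \beta_1\to0,\qquad \liminf_{k\to\infty}\tfrac1k\log\tfrac1{\beta_2}\ge E.
\end{equation}
Thus one privacy budget covers everything that the transmitter learns from all replies. The supremum of achievable exponents is $E_r(L,\tau)$ for local protocols and $E_r^{\fb}(L,\tau)$ for feedback protocols.

\section{Main Results}\label{sec:main}

\subsection{Exact Tradeoffs}
An \emph{$r$-round scheme} is a joint law of the form
\begin{equation}
P_{UV}\,P_{W_0}\prod_{t=1}^rP_{Z_t|UZ^{t-1}W^{t-1}}\,P_{W_t|Z^tW^{t-1}},\label{eq:scheme}
\end{equation}
where $Z^t=(Z_1,\ldots,Z_t)$ are called replies and $W^t=(W_0,\ldots,W_t)$ messages. Its utility, leakage and rate are
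\begin{equation}
\bar E:=I(V;W^r),\qquad \bar L:=I(U;Z^r,W^r),\qquad \bar R:=\sum_{t=1}^rI(Z^t;W_t|W^{t-1}).
\end{equation}
The rate is Massey's directed information~\cite{massey} from the replies to the messages. Let $F_r(L,R)$ be the supremum of $\bar E$ subject to $\bar L\le L$ and $\bar R\le R$, and let $F_\infty:=\sup_rF_r$. Since $W_0$ is a time-sharing variable, $F_r$ is concave, and $F_1$ is the upper concave envelope of $f$.

\begin{theorem}\label{th:exact}
For every $P_{UV}$, all $L,\tau>0$ and $1\le r\le\infty$,
\begin{equation}
E_r^{\fb}(L,\tau)=F_r(L,\tau C)\le E_r(L,\tau)\le\theta(\min\{L,\tau C\}).
\end{equation}
Moreover, $E_1(L,\tau)=F_1(L,\tau C)$.
\end{theorem}

With one reply each, adapting the mechanisms and even the order of the respondents therefore gives nothing beyond time sharing.

\subsection{The Benefit of One More Round}
We call $P_{UV}$ a \emph{symmetric binary source} if it is strictly positive, $U$ is uniform on $\{-1,1\}$, and $\varrho:=\E[U|V]$ is symmetrically distributed and not identically zero. An example is a uniform bit observed through a binary symmetric channel (BSC) with crossover probability in $(0,1/2)$.

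\begin{theorem}\label{th:strict}
Let $P_{UV}(u,v)>0$ for all $(u,v)$, and let $L,R>0$. For every finite $r$,
\begin{equation}
F_r(L,R)<\theta(\min\{L,R\})\quad\Longrightarrow\quad F_r(L,R)<F_{r+1}(L,R).\label{eq:dich}
\end{equation}
The condition on the left holds for every finite $r$ in each of the following cases:
\begin{enumerate}
\item $L=R$ and $\theta(R)<I(U;V)$;
\item the source is symmetric binary and $L,R<\log2$.
\end{enumerate}
\end{theorem}

In these cases $f\le F_1<F_2<\cdots$, so no bounded number of feedback rounds is optimal. By Theorem~\ref{th:exact}, we also have $E_1<E_2$ at $\tau C=R$. Feedback does not help when $L\ge H(U)$, so its benefit is caused by the privacy constraint.

\subsection{The Exact Loss Near the Critical Rate}
For a symmetric binary source and $m\in[-1,1]$, let
\begin{equation}
\phi(m):=\log2-h\big(\tfrac{1+m}2\big),\qquad \psi(m):=\E\,\phi(\varrho m).
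\end{equation}
Given $0<L<\log2$, define $a\in(0,1)$, $\mu_L$ and $\kappa$ by
\begin{equation}
\phi(a)=L,\qquad \mu_L:=\psi'(a)/\phi'(a),\qquad \kappa:=\mu_L\phi''(a)-\psi''(a).
\end{equation}
We show in Section~\ref{sec:pre3} that $\kappa>0$ and $\theta(L)=\psi(a)$. If $\tau C\ge\log 2$, one BSC reply forwarded losslessly attains $\theta(L)$. Below this rate, define the loss
\begin{equation}
\Delta_r(\delta):=\theta(L)-E_r\big(L,(\log2-\delta)/C\big).
\end{equation}
Finally, let $d_1:=1$ and $d_\infty:=0$, and let $d_{r+1}\in(0,1)$ be the solution of
\begin{equation}
(1-d_{r+1})e^{d_{r+1}}=(1+d_r)e^{-d_r}.\label{eq:rec}
\end{equation}
On $(0,1]$ the function $(1-d)e^d$ is decreasing and smaller than $(1+d)e^{-d}$, so $d_r$ decreases strictly to $0$.

\begin{theorem}\label{th:critical}
Fix a symmetric binary source and $0<L<\log2$. As $\delta\downarrow0$,
\begin{align}
\Delta_1(\delta)&\sim2a\psi'(a)\,\frac{\delta}{\log(1/\delta)},\label{eq:one}\\
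\Delta_r(\delta)&\sim\frac{2a^2\kappa}{1-d_r^2}\,\delta^2,\qquad 2\le r\le\infty.\label{eq:many}
\end{align}
\end{theorem}

The number $d_r^2$ is the least mean squared error of an $r$-level quantizer of a unit exponential variable (cf.~\cite{sullivan}). The factors $1/(1-d_r^2)$ are about $1.54$, $1.22$ and $1.12$ for $r=2,3,4$. By monotonicity in $\tau$, the case $r=\infty$ shows that no local protocol matches a trusted transmitter when $L\le\tau C<\log2$.

The quadratic law has a simple origin. After one reply, the transmitter holds a fair bit for each respondent, and it commits to a noisy description of these bits. It then returns to the respondents whose bits disagree with the description. Their second reply reverses the bit with a small probability $\epsilon$ and otherwise confirms it slightly. This saves a rate of order $\epsilon$. The posteriors stay within $O(\epsilon)$ of optimal ones, so the cost is only of order $\epsilon^2$. The converse rests on an entropy inequality for arbitrary protocols (Lemma~\ref{lem:entropy}).

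\section{Proof of Theorem \ref{th:exact}}\label{sec:p1}

\subsection{Preliminaries}
We use the standard product structure of protocols. Given $(u^k,v^k)$, the probability of a partial transcript is a product of factors, each involving at most one $u_i$. Given the partial transcript, the pairs $(U_i,V_i)$ are therefore independent, with laws $\pi_iP_{V|U}$. The posterior $\pi_i$ is proportional to $P_U$ times the likelihoods of the replies of respondent $i$, and it changes only when that respondent replies. In particular, at the end of the protocol,
\begin{equation}
I(U^k;\Pi)=\sum_i\E D(\pi_i\|P_U).\label{eq:leak}
\end{equation}
Any splitting $\pi=\sum_z\alpha_z\pi_z$ of a current posterior is realized by a reply with kernel $\alpha_z\pi_z(u)/\pi(u)$~\cite{am}.

Under $\mathrm H_2$, the law of $(V^k,(Y^n,T))$ is the product of its marginals under $\mathrm H_1$. Data processing gives
\begin{equation}
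(1-\beta_1)\log(1/\beta_2)\le I(V^k;Y^n,T)+\log2.\label{eq:weak}
\end{equation}
Every converse below is thus a bound on $I(V^k;Y^n,T)$. Since $I(U^k;Y^n,T)\le k\min\{L,\tau C\}$, the auxiliary variables $(Y^n,T,U^{i-1})$ of~\cite{ac} give $E_r\le\theta(\min\{L,\tau C\})$.

\subsection{Achievability}\label{sec:ach}
We use the conditional strong functional representation lemma, stated in nats.

\begin{lemma}[Li and El Gamal~\cite{lg}]\label{lem:sfrl}
For finite random variables $(A,B,S)$ there is a finite $T'$, independent of $(A,S)$, such that $B$ can be represented as a function of $(A,S,T')$ and $H(B|S,T')\le I(A;B|S)+\log(I(A;B|S)+1)+4$.
\end{lemma}

Take a scheme with $\bar L<L$ and $\bar R<\tau C$. This suffices, because any feasible scheme can be mixed slightly with a constant one. Divide the respondents into groups of size $g$, and run one copy of the scheme for each respondent. Bold letters denote the variables of a group. Put $\mathbf W_0$ in the seed. In round $t$, the transmitter computes $\mathbf W_t$ from $(\mathbf Z^t,\mathbf W^{t-1})$ and a fresh part $T_t$ of the seed, using Lemma~\ref{lem:sfrl}. Averaged over the seed, the copies are i.i.d.\ with law \eqref{eq:scheme}, and
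\[
\sum_tH(\mathbf W_t|\mathbf W^{t-1},T_t)\le g\bar R+O(\log g)<g\tau C
\]
for a large fixed $g$. Now let the number of groups grow. In block $t$, the transmitter compresses the vectors $\mathbf W_t$ of all groups almost losslessly, given the earlier messages and the seed, and sends them with a channel code. The detector and the respondents decode correctly with probability tending to one.

Without decoding errors, each $\pi_i$ equals the posterior in the scheme. The terms of \eqref{eq:leak} are bounded, so the leakage is $k\bar L+o(k)$. The detector accepts $\mathrm H_1$ if the decoded messages satisfy
\[
\sum_i\log\frac{P_{V|W^r}(V_i|\hat W_i^r)}{P_V(V_i)}\ge k(\bar E-\gamma),
\]
where $\gamma>0$ is arbitrary. Then $\beta_1\to0$ by the law of large numbers, and $\beta_2\le e^{-k(\bar E-\gamma)}$ by Markov's inequality. Hence $E_r^{\fb}\ge F_r$.

In a local protocol the messages are functions of the transcript. The kernels may use them directly, and the channel is used once all replies are in. Hence $E_r\ge F_r$. Rounds in which the reply is constant can be skipped, which gives the following stronger statement.
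\begin{quote}
$(\ast)$ Suppose that a scheme with any finite number of rounds has $\bar L\le L$ and $\bar R\le\tau C$, and requests at most $r$ nonconstant replies along every path. Then $E_r(L,\tau)\ge\bar E$.
\end{quote}

\subsection{Converse for Feedback Protocols}
Let $\Omega_i$ consist of $U_i$, $V_i$ and the private coins of respondent $i$. For each $i$, set $(U,V)=(U_i,V_i)$, $W_0=(T,\Omega^{i-1})$ and $Z_t=Z_{i,t}$, and let $W_t$ be the output of block $t$. The rest of the system depends on $\Omega_i$ only through the replies of respondent $i$, so these variables form a scheme. Its leakage is $\E D(\pi_i\|P_U)$. Its utility is at least $I(V_i;Y^n,T|V^{i-1})$. Since $Z^t$ is a function of $(\Omega_i,W^{t-1})$, its rate is at most
\[
\sum_tI(\Omega_i;W_t|W^{t-1})=I(\Omega_i;Y^n|T,\Omega^{i-1}).
\]
The rates sum to at most $I(\Omega^k;Y^n|T)\le nC$, a bound that holds with feedback. Time sharing over $i$ gives $I(V^k;Y^n,T)\le kF_r(L,\tau C)$.

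\subsection{Converse for One Reply}
After adding constant replies, we may assume that every respondent replies exactly once. The chain $V^k-\Pi-Y^n$ gives
\begin{align*}
I(V^k;Y^n,T)&=\sum_{t=1}^k\big[I(A_t;Y^n|\Pi_{t-1})-I(A_t;Y^n|\Pi_{t-1},V^k)\big]\\
&\le\sum_{t=1}^k\big[I(A_t;Y^n|\Pi_{t-1})-I(A_t;Y^n|\Pi_{t-1},V_{i_t})\big]
\le\sum_{t=1}^kI(V_{i_t};Y^n|\Pi_{t-1}).
\end{align*}
The first inequality holds because $A_t$ is independent of $V^k$ given $(\Pi_{t-1},V_{i_t})$. The pair $(U_{i_t},V_{i_t})$ has law $P_{UV}$ given $\Pi_{t-1}$, and its posterior never changes after step $t$. So $W_0=\Pi_{t-1}$, $Z_1=A_t$, $W_1=Y^n$ is a one-round scheme for this pair. The leakages of these schemes sum to $I(U^k;\Pi)$, and their rates sum to $I(\Pi;Y^n|T)\le nC$. Time sharing over $t$ gives $E_1\le F_1$ and completes the proof.

\section{Proof of Theorem \ref{th:strict}}\label{sec:p2}

\subsection{No Finite Scheme Maximizes the Lagrangian}

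\begin{lemma}\label{lem:improve}
Let $P_{UV}$ be strictly positive, let $\lambda,\mu>0$, and let $J:=\bar E-\lambda\bar R-\mu\bar L$. For every $r$-round scheme with $\bar L>0$, some $(r+1)$-round scheme has a strictly larger value of $J$.
\end{lemma}

\begin{proof}
Suppose that a scheme with $\bar L>0$ cannot be improved in this way.

\emph{Step 1: the last informative reply.} Let $\pi_t$ be the posterior of $U$ given $(Z^t,W^t)$. Let $s$ be the last round with $\Pr\{\pi_s\ne\pi_{s-1}\}>0$. Discard the later replies and merge $W_s,\ldots,W_r$ into one message. The result is an $s$-round scheme with the same utility and leakage and no larger rate. So we may assume $s=r$. Fix a history $(z^{r-1},w^{r-1})$ of positive probability, with posterior $\bar\pi$, after which $\pi_r$ can take two different values $x$ and $x'$.

From now on we condition on $W^{r-1}=w^{r-1}$ and modify the scheme only on this event. Let $q$ be the conditional law of $W_r$, and let $\mathcal W$ be its support. For a distribution $\pi$ on $\mathcal U$ and a distribution $q'$ on $\mathcal W$, define
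\begin{align*}
\ell_w(\pi)&:=\sum_{u,v}\pi(u)P_{V|U}(v|u)\log\frac{P_{V|W^r}(v|w^{r-1},w)}{P_V(v)},\\
g_{q'}(\pi)&:=\lambda\log\sum_wq'(w)e^{\ell_w(\pi)/\lambda}-\mu D(\pi\|P_U).
\end{align*}
Each $\ell_w$ is linear, and it is finite because $P_{UV}>0$. Let $\hat g_{q'}$ be the upper concave envelope of $g_{q'}$. It is attained by finite splittings.

\emph{Step 2: consequences of optimality.} Let $J'$ be the conditional value of $J$, with the rate terms of the first $r-1$ rounds omitted. We use three variational facts.
\begin{itemize}
\item If a continuation ends with a message $W\in\mathcal W$ and a posterior $\tilde\pi$, its utility term is at least $\E\ell_W(\tilde\pi)$. Equality holds for the given scheme.
\item The rate of a message is at most the expected divergence of its kernel from any reference law that depends only on earlier messages. Equality holds for its true conditional law.
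\item For real $c_w$, we have $\max_\nu\{\sum_w\nu(w)c_w-\lambda D(\nu\|q')\}=\lambda\log\sum_wq'(w)e^{c_w/\lambda}$.
\end{itemize}
These show that $J'\le\E g_q(\pi_r)$. They also show that any other last reply, with posterior $\tilde\pi$, can be completed to a scheme of value at least $\E g_q(\tilde\pi)$. Optimality therefore forces
\begin{equation}
\E[g_q(\pi_r)\,|\,z^{r-1},w^{r-1}]=\hat g_q(\bar\pi).\label{eq:opt1}
\end{equation}

Next, let $q_1$ be any distribution on $\mathcal W$, and write $q=\alpha_1q_1+\alpha_2q_2$ as a mixture with positive weights. Replace $W_r$ by three steps: a message $b\in\{1,2\}$ with reference law $(\alpha_1,\alpha_2)$, a new reply that splits $\pi_r$ so as to attain $\hat g_{q_b}(\pi_r)$, and a final message with reference law $q_b$. With the maximizing kernels for both messages, this $(r+1)$-round scheme has value at least
\[
\lambda\,\E\log\sum_b\alpha_be^{\hat g_{q_b}(\pi_r)/\lambda}\ \ge\ \lambda\,\E\log\sum_b\alpha_be^{g_{q_b}(\pi_r)/\lambda}=\E g_q(\pi_r)\ge J'.
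\]
Equality must hold throughout. Hence
\begin{equation}
\hat g_{q'}(x)=g_{q'}(x)\quad\text{and}\quad\hat g_{q'}(x')=g_{q'}(x')\qquad\text{for every }q'.\label{eq:opt2}
\end{equation}

\emph{Step 3: tangent planes.} Work in the face of the simplex whose relative interior contains $\bar\pi$. By \eqref{eq:opt1}, an affine function supporting $\hat g_q$ at $\bar\pi$ lies above $g_q$ and touches it at $x$ and $x'$. The term $-\mu D(\cdot\|P_U)$ has infinite inward slope at the boundary of the face, so $x$ and $x'$ are relatively interior. Let $q'_\pi(w)\propto q'(w)e^{\ell_w(\pi)/\lambda}$. Direct differentiation gives
\begin{equation}
g_{q'}(x)+\nabla g_{q'}(x)\cdot(x'-x)-g_{q'}(x')=\mu D(x'\|x)-\lambda D(q'_x\|q'_{x'}).\label{eq:tangent}
\end{equation}
By \eqref{eq:opt2}, this is nonnegative for every $q'$. It is zero at $q'=q$. Thus $q$ maximizes $D(q'_x\|q'_{x'})$ over $q'$, and the maximum is positive. Exchanging $x$ and $x'$ shows that $q$ also maximizes the reverse divergence $D(q'_{x'}\|q'_x)$.

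\emph{Step 4: the two divergences have no common maximizer.} Let $\xi:=\log(q_x/q_{x'})$, which is not constant. As $q'$ varies, $\nu=q'_x$ ranges over all distributions on $\mathcal W$, and
\[
D(q'_x\|q'_{x'})=\E_\nu\xi+\log\E_\nu e^{-\xi}.
\]
The maximizer $\nu=q_x$ has full support and satisfies $\E_\nu e^{-\xi}=1$. Stationarity there says that $\xi+e^{-\xi}$ is constant on $\mathcal W$. For the reverse divergence, it says that $-\xi+e^{\xi}$ is constant. So $\sinh\xi-\xi$ is constant. This function is strictly increasing, so $\xi$ is constant, a contradiction.
\end{proof}

\subsection{Completing the Proof}
The following lemma is proved in Appendix~\ref{app:attain}.

\begin{lemma}\label{lem:attain}
For finite $r$, the supremum defining $F_r(L,R)$ is attained.
\end{lemma}

Suppose that $F_r(L,R)=F_{r+1}(L,R)<\theta(\min\{L,R\})$. Let $(\mu,\lambda)$ be a supergradient of the concave nondecreasing function $F_{r+1}$ at $(L,R)$. If $\lambda=0$, then $F_{r+1}(L,R)\ge\sup_{R'}F_1(L,R')=\theta(L)$. If $\mu=0$, then likewise $F_{r+1}(L,R)\ge\theta(R)$. Both are excluded, so $\lambda,\mu>0$. An optimal $r$-round scheme then maximizes $J$ among $(r+1)$-round schemes. Its leakage is positive, because $I(U;V)>0$ and concavity give $F_r(L,R)>0$. This contradicts Lemma~\ref{lem:improve} and proves \eqref{eq:dich}.

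For the two special cases, note that every scheme satisfies $I(U;W^r)\le\bar L$ and
\begin{equation}
\bar R=I(U;W^r)+\sum_tI(Z^t;W_t|U,W^{t-1}).\label{eq:waste}
\end{equation}
In case 1), $\theta(R)>0$ and $\theta$ has a positive supergradient $s$ at $R$. So every scheme has
\[
\bar E\le\theta(\min\{\bar L,\bar R\})\le\theta(R)+\tfrac s2(\bar L-R)+\tfrac s2(\bar R-R).
\]
A feasible scheme with utility $\theta(R)$ would maximize $J$ for $\lambda=\mu=s/2$, contrary to Lemma~\ref{lem:improve}.

For case 2) we use Section~\ref{sec:p3}, which does not rely on Theorem~\ref{th:strict}. If $L\le R<\log2$, then Theorems~\ref{th:exact} and~\ref{th:critical} give $F_r(L,R)\le F_r(L,\log2-\delta)<\theta(L)$ for small $\delta$. Now let $R<L<\log2$, and suppose that a feasible scheme has utility $\theta(R)$. By \eqref{eq:chi} below, applied with $R$ in place of $L$, we have $\phi(\E[U|W^r])=R$ almost surely. So $I(U;W^r)=R$ and the sum in \eqref{eq:waste} vanishes. This gives $P_{W_t|Z^tW^{t-1}}=P_{W_t|UW^{t-1}}$ almost surely. Since $\bar L<\log2$, some path $(z^r,w^r)$ is possible under both values of $U$. Along this path $P(w_t|u,w^{t-1})$ does not depend on $u$. Hence $\E[U|w^r]=0$, a contradiction.

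\section{Proof of Theorem \ref{th:critical}}\label{sec:p3}

\subsection{Preliminaries}\label{sec:pre3}
In this section $c$ denotes a positive constant that depends only on the source and $L$, and may change from line to line. If the posterior of $U$ has mean $m$, the corresponding law of $V$ has density $1+\varrho m$ relative to $P_V$. The divergences of these two laws from $P_U$ and $P_V$ are $\phi(m)$ and $\psi(m)$, by the symmetry of $\varrho$. The divergence between the laws of $V$ for means $m$ and $m'$ is $D_\psi(m,m')$. Since $|\varrho|<1$ and $\psi''(m)=\E[\varrho^2/(1-\varrho^2m^2)]$,
\begin{equation}
(m-m')^2/c\le D_\psi(m,m')\le c(m-m')^2.\label{eq:quad}
\end{equation}

The ratio $\psi''/\phi''=\E[\varrho^2(1-m^2)/(1-\varrho^2m^2)]$ is strictly decreasing on $(0,1)$. Since $\psi'(0)=\phi'(0)=0$, the ratio $\psi'/\phi'$ is also strictly decreasing there, and it exceeds $\psi''/\phi''$. Hence $\kappa>0$. The even function
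\[
\chi(m):=\psi(a)-\psi(m)+\mu_L(\phi(m)-L)
\]
decreases strictly on $[0,a]$ and increases strictly on $[a,1]$, with $\chi(a)=\chi'(a)=0$ and $\chi''(a)=\kappa$. Therefore
\begin{equation}
\chi(m)\ge(|m|-a)^2/c.\label{eq:chi}
\end{equation}
It follows that $\theta(L)=\psi(a)$, attained exactly when the posterior means are $\pm a$. This is the known symmetric-channel form of Mrs.\ Gerber's lemma~\cite{wz,cs}.

\subsection{An Entropy Inequality for Local Protocols}
Consider a local protocol with $r$ replies. Let
\[
m_i:=\E[U_i|\Pi],\qquad S_i:=\sgn m_i,\qquad e_i:=\tfrac12(S_i-m_i/a).
\]
We show that the signs have almost full entropy when the errors $e_i$ are small. The proof uses special functions in the manner of Burkholder~\cite{burk}. They are constructed in Appendix~\ref{app:bell}.

\begin{lemma}\label{lem:bell}
Let $K\ge8$ and $B_0:=0$. For $1\le j\le\infty$ there are functions $B_j:[0,1]\to[0,\infty)$ with the following properties, where $G_j:=B_j-h$ and $\infty-1=\infty$.
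\begin{enumerate}
\item $\E B_{j-1}(p)\le B_j(\E p)$ for every random $p\in[0,1]$.
\item $B_j(1/2)=(1-d_j^2)/(2K)$.
\item $G_j$ is continuously differentiable on $[0,1]$, $G_j'(1/2)=0$, and
\[
D_{G_j}(p',p)\le\min\big\{\tfrac{K+2}2(p'-p)^2,\ 4\log K+1\big\}.
\]
\end{enumerate}
\end{lemma}

For $\eta>0$, let $\Phi_\eta(x):=x^2/2$ if $|x|\le\eta$, and $\Phi_\eta(x):=\eta|x|-\eta^2/2$ otherwise. This function is convex.

\begin{lemma}\label{lem:entropy}
For every local protocol with $r$ replies, $1\le r\le\infty$, and all $K\ge8$ and $\eta>0$,
\begin{equation}
\log2-\frac{H(S^k|T)}k\le\frac{1-d_r^2}{2K}+\Big(K+2+\frac{8\log K+4}{\eta^2}\Big)\frac1k\sum_i\E\Phi_\eta(e_i).\label{eq:entropy}
\end{equation}
\end{lemma}

\begin{proof}
Let $p_{i,t}:=\Pr\{S_i=1|\Pi_t\}$. Since $S^k$ is a function of $\Pi$,
\[
H(S^k|T)=\sum_tI(A_t;S^k|\Pi_{t-1})\ge\sum_tI(A_t;S_{i_t}|\Pi_{t-1})=\sum_iI_i,
\]
where $I_i:=\E\sum_{t:\,i_t=i}[h(p_{i,t-1})-h(p_{i,t})]$. Fix $i$ and write $p_t=p_{i,t}$. Consider the martingale
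\[
x_t:=\E[e_i|\Pi_t]=p_t-\tfrac12-\tfrac1{2a}\E[U_i|\Pi_t].
\]
When another respondent replies, the posterior of $U_i$ does not change. Therefore
\begin{equation}
p_t-p_{t-1}=x_t-x_{t-1}\qquad\text{whenever }i_t\ne i.\label{eq:free}
\end{equation}
With $p_{-1}:=1/2$ and $x_{-1}:=0$, this identity also holds at $t=0$.

Let $\mathcal B$ be the event that $|x_t|>\eta$ for some $t$. Let $\sigma$ be the first such $t$, and let $\sigma=N$ outside $\mathcal B$. Doob's inequality gives $\Pr(\mathcal B)\le2\E\Phi_\eta(e_i)/\eta^2$. Let $j_t$ be the number of replies that respondent $i$ has left after step $t$, and set
\[
M_t:=G_{j_t}(p_t)-\sum_{s\le t:\,i_s=i}[h(p_{s-1})-h(p_s)].
\]
Initially $M_0=G_r(1/2)+D_{G_r}(p_0,p_{-1})$. Write $j=j_{t-1}$. There are three kinds of step.
\begin{itemize}
\item If $i_t=i$, the increment of $M$ is $B_{j-1}(p_t)-B_j(p_{t-1})$. Its conditional mean is at most zero by Lemma~\ref{lem:bell}.
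\item If $i_t\ne i$ and $j=0$, then $S_i$ is already determined, and the increment is zero.
\item If $i_t\ne i$ and $j\ge1$, the increment has the same conditional mean as $D_{G_j}(p_t,p_{t-1})$.
\end{itemize}
Consider the terms $D_{G_j}(p_t,p_{t-1})$ with $0\le t\le\sigma$. If $|x_t|\le\eta$, then \eqref{eq:free} and Lemma~\ref{lem:bell} bound the term by
\[
\tfrac{K+2}2(x_t-x_{t-1})^2=(K+2)D_{\Phi_\eta}(x_t,x_{t-1}).
\]
The only remaining term occurs at $t=\sigma$ on $\mathcal B$, and it is at most $4\log K+1$. The quantities $D_{\Phi_\eta}(x_t,x_{t-1})$, $0\le t\le N$, are nonnegative, and their expectations sum to $\E\Phi_\eta(e_i)$. Hence
\[
\E M_\sigma\le\frac{1-d_r^2}{2K}-\log2+(K+2)\E\Phi_\eta(e_i)+(4\log K+1)\Pr(\mathcal B).
\]
On the other hand, $B_j\ge0$, and $p_\sigma\in\{0,1\}$ outside $\mathcal B$. Each entropy decrement has nonnegative conditional mean, so stopping at $\sigma$ cannot increase the expectation of their sum. Thus $\E M_\sigma\ge-\Pr(\mathcal B)\log2-I_i$. Combining the two bounds and averaging over $i$ proves \eqref{eq:entropy}.
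\end{proof}

\subsection{Converse for Two or More Replies}
Take a protocol with $I(U^k;\Pi)\le kL$ and $nC\le k(\log2-\delta)$. Write $\tilde Y:=(Y^n,T)$ and $\Delta:=\psi(a)-I(V^k;\tilde Y)/k$. The product structure gives $\sum_i\E\phi(m_i)\le kL$ and $I(V^k;\Pi)=\sum_i\E\psi(m_i)$. With $\bar m_i:=\E[m_i|\tilde Y,V^{i-1}]$, it also gives
\[
I(V^k;\Pi)-I(V^k;\tilde Y)=\sum_iI(V_i;\Pi|\tilde Y,V^{i-1})=\sum_i\E D_\psi(m_i,\bar m_i).
\]
Therefore
\begin{equation}
k\Delta\ge\sum_i\E\chi(m_i)+\sum_i\E D_\psi(m_i,\bar m_i).\label{eq:split}
\end{equation}
We may assume $\Delta\le2a^2\kappa\delta^2/(1-d_r^2)$, since otherwise there is nothing to prove.

We first show that the channel must carry nearly all of $S^k$. By \eqref{eq:quad}, \eqref{eq:chi} and \eqref{eq:split}, both $\sum_i\E(m_i-aS_i)^2$ and $\sum_i\E(\bar m_i-aS_i)^2$ are at most $ck\Delta$. The second bound gives $\sum_i\Pr\{S_i\ne\sgn\bar m_i\}\le ck\Delta$. Also $I(V_i;\Pi|S_i)\le\E D_\psi(m_i,aS_i)$. For small $\delta$, Fano's inequality now yields
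\begin{align*}
H(S^k|\tilde Y)&=H(S^k,V^k|\tilde Y)-H(V^k|S^k,\tilde Y)\\
&\le\sum_i\big[H(S_i|\tilde Y,V^{i-1})+H(V_i|S_i)-H(V_i|\Pi)\big]\le k\,h(c\Delta)+ck\Delta.
\end{align*}
Since $I(S^k;Y^n|T)\le nC$ and $\Delta=O(\delta^2)$, the left side of \eqref{eq:entropy} is at least $\delta-o(\delta)$, uniformly over $k$ and the protocol.

Fix $\gamma\in(0,1)$. For small enough $\eta$,
\[
\chi(m)\ge4(1-\gamma)a^2\kappa\,\Phi_\eta\Big(\frac{|m|-a}{2a}\Big)\qquad\text{for all }m\in[-1,1].
\]
Near $\pm a$ this follows from Taylor's theorem and $\Phi_\eta(x)\le x^2/2$. Elsewhere it follows from \eqref{eq:chi} and $\Phi_\eta(x)\le\eta|x|$. Since $|e_i|=\big||m_i|-a\big|/(2a)$, Lemma~\ref{lem:entropy} with $K=(1-d_r^2)/\delta$ gives
\[
\delta-o(\delta)\le\frac\delta2+(1+o(1))\,\frac{1-d_r^2}{\delta}\cdot\frac{\Delta}{4(1-\gamma)a^2\kappa}.
\]
Use \eqref{eq:weak}, let $\delta\to0$ and then let $\gamma\to0$. This proves the lower bound in \eqref{eq:many} for $2\le r\le\infty$.

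\subsection{Achievability for Two or More Replies}
Let $r\ge2$ be finite. Fix $\zeta>0$, levels $0<y_1<\cdots<y_{r-1}$ that are multiples of $\zeta$, weights $\gamma_1,\ldots,\gamma_{r-1}>0$, and an integer $N\ge y_{r-1}/\zeta$. For small $\epsilon>0$ and $a_0$ near $a$, consider the following scheme. The \emph{current sign} is the sign of the current posterior mean of $U$.
\begin{enumerate}
\item The first reply gives the posterior mean $a_0S_0$, where $S_0$ is a fair sign.
\item For $t=1,\ldots,N$, the message $W_t\in\{-1,1\}$ equals the current sign with probability $1/(1+e^{-\zeta})$. Let $\Lambda_t:=\zeta(W_1+\cdots+W_t)$.
\item Suppose that the sign has never changed and that $S_0\Lambda_t$ reaches $-y_l$ for the first time. Then a new reply splits the current mean $bS_0$ into $(b+2a\epsilon\gamma_l)S_0$ and $-aS_0$. The second outcome has probability $2a\epsilon\gamma_l/(a+b+2a\epsilon\gamma_l)$.
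\item The last message is the final sign $S$.
\end{enumerate}
At most $r$ replies are requested on each path, so statement $(\ast)$ of Section~\ref{sec:ach} applies. Let $P_0$ be the law of the scheme at $\epsilon=0$. Under $P_0$, define
\[
\mathcal E_l:=\Big\{\min_{t\le N}S_0\Lambda_t\le-y_l\Big\},\qquad \Gamma:=\sum_l\gamma_l1_{\mathcal E_l}.
\]

\emph{Leakage.} Couple the scheme with $P_0$ until the sign changes, an event of probability $O(\epsilon)$. The final mean $m$ has $|m|=a$ on this event and $|m|=a_0+2a\epsilon\Gamma$ otherwise. So $\bar L=\E\phi(m)$ is smooth in $(a_0,\epsilon)$, with partial derivatives $\phi'(a)$ and $2a\phi'(a)\E\Gamma$ at $(a,0)$. By the implicit function theorem we can choose $a_0=a-2a\epsilon\E\Gamma+O(\epsilon^2)$ so that $\bar L=L$.

\emph{Utility.} With this choice, $\E\chi(m)=2a^2\kappa\epsilon^2\Var\Gamma+O(\epsilon^3)$. The estimate
\[
\tilde m:=S\Big(a_0+2a\epsilon\sum_l\gamma_l1\big\{\min_{t\le N}S\Lambda_t\le-y_l\big\}\Big)
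\]
is a function of the messages. It equals $m$ unless the sign changes, and it is always within $O(\epsilon)$ of $m$. Among functions of the messages, the conditional mean of $m$ minimizes $\E D_\psi(m,\cdot)$. Hence
\[
\bar E\ge\E\psi(m)-\E D_\psi(m,\tilde m)=\psi(a)-2a^2\kappa\epsilon^2\Var\Gamma+O(\epsilon^3).
\]

\emph{Rate.} We have $\bar R=H(W_1,\ldots,W_N,S)-Nh(1/(1+e^\zeta))$, which equals $\log2$ at $\epsilon=0$. Under $P_0$ the messages have full support, so the derivative of their entropy at $\epsilon=0$ equals that of $\E[-\log P_0(W_1,\ldots,W_N,S)]$. Consider a history $w^t$ with sign $s$ that triggers the query at level $l$. To first order, the query moves mass $\epsilon\gamma_lP_0(w^t,s)$ from the continuation with sign $s$ to the continuation with sign $-s$. The remaining messages have the same entropy in both continuations. So the change per unit of mass is
\[
\log\frac{P_0(w^t,s)}{P_0(w^t,-s)}=s\Lambda_t=-y_l.
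\]
Summing over histories gives $\bar R=\log2-\epsilon\sum_l\gamma_ly_lP_0(\mathcal E_l)+O(\epsilon^2)$.

\emph{Optimization.} Choose $\epsilon$ so that $\bar R=\log2-\delta$. Then
\begin{equation}
\limsup_{\delta\to0}\frac{\Delta_r(\delta)}{\delta^2}\le2a^2\kappa\,\frac{\Var\Gamma}{\big(\sum_l\gamma_ly_lP_0(\mathcal E_l)\big)^2}.\label{eq:ratio}
\end{equation}
By the gambler's ruin formula, $P_0(\mathcal E_l)\to e^{-y_l}$ as $N\to\infty$. So $\Gamma$ converges in law to $Q(\Xi)$, where $\Xi$ is a unit exponential variable and $Q(y):=\sum_l\gamma_l1\{y\ge y_l\}$. Moreover, $\sum_l\gamma_ly_le^{-y_l}=\Cov(Q(\Xi),\Xi)$ and $\Var\Xi=1$. The fraction on the right of \eqref{eq:ratio} therefore tends to the reciprocal of the squared correlation of $Q(\Xi)$ and $\Xi$. Since $\zeta$ is arbitrary, continuity extends the bound to arbitrary positive levels. The next lemma is proved in Appendix~\ref{app:quant}.

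\begin{lemma}\label{lem:quant}
For $r\ge2$, there is a nondecreasing step function $Q_r$ with $r$ values such that the squared correlation of $Q_r(\Xi)$ and $\Xi$ is at least $1-d_r^2$.
\end{lemma}

This proves the upper bound in \eqref{eq:many} for finite $r$. The case $r=\infty$ follows from $\Delta_\infty\le\Delta_r$ and $d_r\to0$.

\subsection{One Reply}
For achievability, use the cascade of two BSCs from~\cite{gilani}. The reply has posterior means $\pm a$, and the message flips it with probability $p<1/2$, where $h(p)=\delta$. The utility is $\psi(a-2ap)$ and $p\sim\delta/\log(1/\delta)$. This gives the upper bound in \eqref{eq:one}.

For the converse, Theorem~\ref{th:exact} lets us consider a one-round scheme with $\bar L\le L$ and $\bar R\le\log2-\delta$. Let $m:=\E[U|W_0,Z_1]$, $\bar m:=\E[U|W_0,W_1]$ and $\Delta:=\psi(a)-\bar E$. Since $\E\phi(\bar m)\le\E\phi(m)\le L$, each of $\E\chi(m)$, $\E\chi(\bar m)$ and $\E D_\psi(m,\bar m)$ is at most $\Delta$.

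Fix a small $\eta>0$, and allow $c$ to depend on it. Let $s(x):=\sgn x$ if $\big||x|-a\big|\le\eta$, and $s(x):=0$ otherwise. Then
\[
\Pr\{s(m)s(\bar m)=0\}\le c\Delta,\qquad \Pr\{s(m)s(\bar m)=-1\}\le\Delta/v_\eta,
\]
where $v_\eta:=\min\{D_\psi(x,y):s(x)s(y)=-1\}$ tends to $D_\psi(a,-a)=2a\psi'(a)$ as $\eta\to0$. By \eqref{eq:chi}, $\E(s(m)-m/a)^2\le c\Delta$. Since $\E[m|W_0]=0$, it follows that $\E\big[\E[s(m)|W_0]^2\big]\le c\Delta$. The same holds for $\bar m$.

For $\epsilon\in(0,1)$, put $\Upsilon:=1+(1-\epsilon)s(m)s(\bar m)$. By the Cauchy-Schwarz inequality, its mean under $P_{W_0}P_{Z_1|W_0}P_{W_1|W_0}$ is at most $1+c\Delta$. The Donsker-Varadhan inequality gives
\[
\log2-\delta\ge I(Z_1;W_1|W_0)\ge\E\log\Upsilon-c\Delta\ge\log2-\epsilon-c\Delta-\frac{\Delta}{v_\eta}\log\frac1\epsilon.
\]
Take $\epsilon=\delta/\log(1/\delta)$, let $\delta\to0$ and then let $\eta\to0$. This proves \eqref{eq:one} and completes the proof of Theorem~\ref{th:critical}.

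\section{Conclusion}\label{sec:conc}
Up to time sharing, the memoryless tradeoff of~\cite{gilani,zc} is the limit of all local protocols that ask each respondent once. For strictly positive sources, it is the limit of local privacy only when it already equals the exponent of a trusted transmitter. For symmetric binary sources near the critical rate, a second reply removes the leading part of the loss. A quadratic part remains under every local protocol, and we determined its constant for each number of replies.

Two questions remain. We have not characterized $E_r$ at all rates for $r\ge2$. The schemes of Section~\ref{sec:p3} show that $F_\infty$ obeys the same law \eqref{eq:many} as $E_\infty$, but we do not know whether the two are equal. We have also treated only vanishing type-I error probability, and we claim no strong converse for interactive protocols.

\appendix

\subsection{Proof of Lemma \ref{lem:attain}}\label{app:attain}
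Fix $\gamma,\lambda,\mu\ge0$ and let $J=\gamma\bar E-\lambda\bar R-\mu\bar L$. We show that any scheme can be replaced, without decreasing $J$, by one in which $W_0$ is constant, $Z_t$ takes at most $|\mathcal U|$ values and $W_t$ takes at most $|\mathcal U|^t$ values. Since $J$ is an average over $W_0$, we first fix the best value of $W_0$. We then treat $Z_1,W_1,Z_2,\ldots$ in order.

At a history $(z^{t-1},w^{t-1})$, the reply splits the posterior as $\pi=\sum_z\alpha_z\pi_z$. Vary $\alpha\ge0$ subject to this equation, keeping the $\pi_z$ and all other kernels fixed. The joint law and $\bar L$ are affine in $\alpha$. The utility is convex in $\alpha$, because $P_V$ is fixed. The rate $\bar R=H(W^r)-\sum_{s=1}^rH(W_s|Z^s,W^{s-1})$ is concave. So $J$ is maximized at an extreme point, which has at most $|\mathcal U|$ nonzero weights. Relabel the replies at each history.

At a history $w^{t-1}$, the message similarly splits the conditional law of $Z^t$. Vary the weights of this splitting, keeping its components, their average and all other kernels fixed. Then $J$ is affine, and an extreme point has at most $|\mathcal U|^t$ nonzero weights.

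The triples $(\bar E,\bar L,\bar R)$ of these bounded schemes form a compact set. Its convex hull $\mathcal K$ is compact and is realized by time sharing. By the separating hyperplane theorem, the triple of any scheme lies in $\mathcal K+\{(-x,y,z):x,y,z\ge0\}$. The supremum is therefore a maximum over a compact subset of $\mathcal K$.

\subsection{Proof of Lemma \ref{lem:bell}}\label{app:bell}
Let $\omega(x):=x-1-\log x$. It decreases on $(0,1]$ and increases on $[1,\infty)$. The recursion \eqref{eq:rec} says that $\omega(1-d_{j+1})=\omega(1+d_j)$. Integration gives
\begin{equation}
\int_0^x[\omega(y)-\omega(x)]\,dy=\frac{1-(1-x)^2}2.\label{eq:int}
\end{equation}
For $1\le j\le\infty$, define
\[
b_j(x):=\int_0^{\min\{x,1+d_j\}}[\omega(y)-\omega(1+d_j)]\,dy,\qquad B_j(p):=\frac1Kb_j\big(K\min\{p,1-p\}\big).
\]
Claim 2) follows from \eqref{eq:int}.

For Claim 1), the derivative of $b_1$ on $(0,2)$ is first positive and then negative, and $b_1(0)=b_1(2)=0$. So $b_1\ge0$, which settles $j=1$. For finite $j\ge1$, let $\hat b_j(x):=b_j(\min\{x,1-d_{j+1}\})$. This function is concave and nondecreasing. It dominates $b_j$, because $b_j'\le0$ beyond $1-d_{j+1}$. By \eqref{eq:int}, the difference $b_{j+1}-\hat b_j$ vanishes at $0$ and on $[1+d_{j+1},\infty)$. In between, its derivative is
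\[
\min\{\omega(x),\omega(1+d_j)\}-\omega(1+d_{j+1}),
\]
which is first positive and then negative. Hence $b_j\le\hat b_j\le b_{j+1}$, and all these functions are nonnegative. The function $\hat b_j(K\min\{p,1-p\})/K$ is concave and lies between $B_j$ and $B_{j+1}$, so Jensen's inequality gives Claim 1) for $j+1$. For $j=\infty$, the function $b_\infty$ is itself nonnegative, concave and nondecreasing.

For Claim 3), the logarithmic singularities of $B_j'$ and $h'$ cancel at $0$ and $1$, and $B_j$ is constant near $1/2$. So $G_j$ is continuously differentiable and symmetric about $1/2$. On $(0,1/2]$,
\[
G_j''(p)=\frac1{1-p}+\begin{cases}K,&p<(1+d_j)/K,\\ 1/p,&p>(1+d_j)/K.\end{cases}
\]
Thus $0\le G_j''(p)\le2+\min\{K,2/p\}$ there. This gives $G_j''\le K+2$ and $\int_0^1G_j''\le6+4\log(K/4)\le4\log K+1$. Both bounds on $D_{G_j}$ follow.

\subsection{Proof of Lemma \ref{lem:quant}}\label{app:quant}
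We use the known recursive quantizer for the exponential law (cf.~\cite{sullivan}). Let $Q_1\equiv1$. Write $d=d_r$, $d'=d_{r+1}$ and $s=d+d'$. Set $Q_{r+1}(y):=d'$ for $y<s$, and $Q_{r+1}(y):=s+Q_r(y-s)$ for $y\ge s$. We claim that $\E(\Xi-Q_r(\Xi))^2=d_r^2$. This holds for $r=1$. If it holds for $r$, the memoryless property gives
\begin{align*}
\E(\Xi-Q_{r+1}(\Xi))^2&=1+(1-d')^2-e^{-s}\big[1+(1+d)^2\big]+e^{-s}d^2\\
&=1+(1-d')^2-2(1+d)e^{-s}=(d')^2,
\end{align*}
because $(1+d)e^{-s}=1-d'$ by \eqref{eq:rec}. The best affine predictor of $\Xi$ from $Q_r(\Xi)$ therefore has mean squared error at most $d_r^2$. Since $\Var\Xi=1$, the squared correlation is at least $1-d_r^2$.

\begin{thebibliography}{20}

\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp.~533--542, 1986.

\bibitem{sg} S.~Sreekumar and D.~G\"und\"uz, ``Distributed hypothesis testing over discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.

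\bibitem{liao} J.~Liao, L.~Sankar, V.~Y.~F. Tan, and F.~du~Pin~Calmon, ``Hypothesis testing under mutual information privacy constraints in the high privacy regime,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~4, pp.~1058--1071, 2018.

\bibitem{gilani} A.~Gilani, S.~Belhadj~Amor, S.~Salehkalaibar, and V.~Y.~F. Tan, ``Distributed hypothesis testing with privacy constraints,'' \emph{Entropy}, vol.~21, no.~5, p.~478, 2019.

\bibitem{zc} L.~Zhou and D.~Cao, ``Privacy-utility tradeoff for hypothesis testing over a noisy channel,'' arXiv:2006.02869, 2020.

\bibitem{djw} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. IEEE FOCS}, 2013.

\bibitem{jmnr} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth, ``The role of interactivity in local differential privacy,'' arXiv:1904.03564, 2019.

\bibitem{bb} T.~B. Berrett and C.~Butucea, ``Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms,'' arXiv:2005.12601, 2020.

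\bibitem{acl} J.~Acharya, C.~L. Canonne, Y.~Liu, Z.~Sun, and H.~Tyagi, ``Interactive inference under information constraints,'' arXiv:2007.10976, 2020.

\bibitem{ms} B.~Moraffah and L.~Sankar, ``Privacy-guaranteed two-agent interactions using information-theoretic mechanisms,'' arXiv:1610.00663, 2016.

\bibitem{kaspi} A.~H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, pp.~735--740, 1985.

\bibitem{mi} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' arXiv:0908.3512, 2009.

\bibitem{bgpw} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in \emph{Proc. ACM STOC}, 2013.

\bibitem{massey} J.~L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990.

\bibitem{sullivan} G.~J. Sullivan, ``Efficient scalar quantization of exponential and Laplacian random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, pp.~1365--1374, 1996.

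\bibitem{am} R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{lg} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\bibitem{wz} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp.~769--772, 1973.

\bibitem{cs} N.~Chayat and S.~Shamai, ``Extension of an entropy property for binary input memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~5, pp.~1077--1079, 1989.

\bibitem{burk} D.~L. Burkholder, ``Boundary value problems and sharp inequalities for martingale transforms,'' \emph{Ann. Probab.}, vol.~12, no.~3, pp.~647--702, 1984.

\end{thebibliography}
\end{document}
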